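# Near-Optimal Local Scheduling in Sparse or Heavily Loaded Markovian Parallel Server Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-traffic theory shows that a sparse flexibility graph can pool capacity as well as a complete one, but it fixes the network before raising the load. We ask what can be guaranteed in a large network, and whether the servers need global information to achieve it. We assume Poisson arrivals, exponential job sizes, server-dependent speeds, and preemptive service in which the efforts of servers add up. We study *parity policies*, in which each server compares rounded lengths of buffers that it can serve and breaks ties by parity. Their parameters are set offline from the rates, and they use no counters or messages.

We prove three results. First, on the symmetric long chain with $n$ unit-rate servers and any load $1-\epsilon$, a parity policy holds on average only $O(n\log^3(n+1/\epsilon))$ more jobs than the fully flexible system. A version of this bound holds on every graph. Second, if each component of the graph has at most one cycle, then at all stabilizable rates a parity policy holds $O(\Lambda^4)(Q^*+N)$ jobs. Here $Q^*$ is the optimum over all centralized policies, $N$ is the number of nodes, and $\Lambda$ is logarithmic in $N$ and in the ratio of the arrival rates. Third, on every graph, the bound is $O(\Lambda^4)Q^*$ once $\epsilon$ is below a system-dependent threshold. MaxWeight can exceed the optimum by a factor $\Omega(N/\log^4N)$ in the same limit.

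## 1. Introduction

In a parallel server system, a bipartite *flexibility graph* records which of $n$ servers can process which of $m$ job classes. Edges represent tooling or training, so a designer wants few of them. The standard sparse design is the *long chain* of Jordan and Graves (1995), in which server $j$ handles classes $j$ and $j+1$ modulo $n$.

The queueing case for such designs rests largely on heavy-traffic limits. Shi et al. (2019) showed that $m+n$ edges can match full flexibility as the load $1-\epsilon$ tends to one. Varma and Maguluri (2021) showed that the queue length under MaxWeight is of order $\mathrm{ERP}/\epsilon$. Their effective resource pooling (ERP) number is the least number of components in the support of a point of the transportation polytope. They also found the sparsest graphs with a given ERP number.

These results hold the network fixed, and the second also fixes the policy. In a large sparse network, spare capacity may have to pass through many servers before it reaches a backlog. This raises three questions.

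- **Q1.** How heavy must the traffic be before a sparse graph can pool like a complete one?
- **Q2.** Can the optimal delay be approached when each server sees only the queues it can serve?
- **Q3.** How much is lost by fixing the policy to be MaxWeight?

### 1.1 Main Contribution

We address these questions in the Markovian model of Section 2.1. On the long chain, our policy is the following rule, with a step $\kappa$ of order $\log^2(n+1/\epsilon)$.

> Server $j$ compares $\lfloor q_j/\kappa\rfloor$ with $\lfloor q_{j+1}/\kappa\rfloor$ and serves the class with the larger value. In a tie, it serves class $j$ if the common value is odd and class $j+1$ if it is even.

On other graphs, each class is split into buffers and the same rule runs along closed walks in the graph.

**Pooling at finite load.** On the symmetric long chain, the rule holds at most $(1-\epsilon)/\epsilon+O(n\log^3(n+1/\epsilon))$ jobs on average. The first term is exactly the cost of full flexibility. Pooling therefore occurs when $\epsilon n\log^3n\to0$, while no policy achieves it in heavy traffic if $\epsilon n\to\infty$. Theorem 1 extends the bound to every graph through a finite-load ERP number.

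**Near-optimality of local rules.** Theorem 2 compares parity policies with the best centralized policy for the same instance. The loss is polylogarithmic in the network size and the ratio of the arrival rates, in two settings:

- at every stabilizable load, up to a nearly linear additive term, if each component has a bounded number of independent cycles;
- on every graph, in sufficiently heavy traffic.

The first setting includes the sparsest designs of Varma and Maguluri. Neither setting assumes complete resource pooling.

**The cost of MaxWeight.** Proposition 1 gives a path on which MaxWeight holds about $n/\epsilon$ jobs as $\epsilon\downarrow0$, while a parity policy holds $O(\log^4n)/\epsilon$.

### 1.2 Literature Review

#### 1.2.1 Scheduling in Parallel Server Queues

Under complete resource pooling (CRP), threshold policies (Bell and Williams 2005) and MaxWeight (Stolyar 2004) have heavy-traffic optimality properties. Hurtado-Lange and Maguluri (2022) analyze MaxWeight without CRP. Hurtado-Lange et al. (2022) obtain an error of order $\log(1/\epsilon)$, with a constant that depends on the network. Ata and Kaşıkaralar (2026) compute policies for high-dimensional systems numerically.

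#### 1.2.2 Flexibility in Large Systems

Tsitsiklis and Xu (2017) obtain vanishing delay at a fixed load, using expanders of growing degree and a centralized policy. We take the graph as given and allow it to be a cycle or a tree. We know of no earlier polylogarithmic guarantee in this setting for a rule that reads only adjacent queues.

#### 1.2.3 Balancing on Graphs

For allocating balls to the endpoints of random edges, Bansal and Feldheim (2022) obtain a polylogarithmic gap on the cycle with a global hierarchical strategy. Okechukwu (2026b) improves the bound to $O(\log^2n)$. Okechukwu (2026a) proves an $\Omega(\sqrt n)$ lower bound for a class of endpoint-local rules that includes the greedy rule.

Several of our tools come from earlier work.

- Parity tie-breaking is the odd–even rule of Dobrev et al. (2017) and Patt-Shamir and Rosenbaum (2017) for forwarding packets under adversarial traffic.
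- Lemma 1 adapts the analysis of gradient clock synchronization by Lenzen et al. (2010) and Kuhn and Oshman (2009).
- The filter in Lemma 2 is a linear version of the Haar strategies of Dwivedi et al. (2019) and Bansal and Feldheim (2022).
- Okechukwu (2026b) uses an Euler tour to reduce a graph to a cycle, as we do in Lemma 4.

The adversarial analyses need uniformly bounded disturbances, which Poisson traffic does not provide. Our main observation is that a global strategy can be used inside the proof alone. It rewrites the noise as a bounded measurement error plus a small drift, and the local rule tolerates both.

### 1.3 Outline of the Paper

Section 2 presents the model and the results. Section 3 analyzes one chain of buffers. Section 4 places chains in a flexibility graph and compares their cost with the optimum. Section 5 concludes. The appendices contain the remaining proofs.

### 1.4 Notation

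We write $w(S)=\sum_{i\in S}w_i$, and $\|X\|_k$ for the $L^k$ norm of a random variable. The letter $C$ denotes an absolute constant that may change between occurrences.

We use Freedman's inequality in continuous time (Freedman 1975, van de Geer 1995). If a martingale $M$ starts at zero, has jumps of size at most $J$, and has predictable quadratic variation at most $V$, then
$$\mathbb P\big[\sup|M|>C(\sqrt{Vx}+Jx)\big]\le2e^{-x}\qquad(x>0).\tag{1}$$
In particular, $\|\sup|M|\|_{12}\le C(\sqrt V+J)$.

## 2. Parallel Server Queues

### 2.1 Model

We use the continuous-time Markovian counterpart of the model of Varma and Maguluri (2021). The graph $G=(\mathcal I\cup\mathcal J,\mathcal E)$ has $m$ classes, $n$ servers and no isolated node. Put $N=m+n$. Class $i$ has independent Poisson arrivals of rate $\lambda_i>0$. Job sizes are independent and exponential with mean one, and server $j$ has speed $\mu_j>0$.

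A policy chooses rates $\xi_{ij}(t)\ge0$ on $\mathcal E$, with $\sum_i\xi_{ij}\le\mu_j$ and with $\xi_{ij}=0$ when queue $i$ is empty. Class $i$ jobs depart with intensity $\sum_j\xi_{ij}$. A policy may use the whole past and may randomize. Its *cost*, from the empty state, is
$$Q=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\sum_iq_i(u)\,du .$$
Let $Q^*$ be the infimum of the cost over all policies.

The transportation polytope $\mathcal T(\nu,\mu)$ consists of the nonnegative matrices supported on $\mathcal E$ with row sums $\nu_i$ and column sums $\mu_j$. The system has *load* $1-\epsilon$ if $\lambda=(1-\epsilon)\nu$, where $0<\epsilon<1$ and $\mathcal T(\nu,\mu)\ne\emptyset$. The total queue then dominates an M/M/1 queue with that load, so
$$Q^*\ge\frac{1-\epsilon}{\epsilon}.\tag{2}$$
Equality holds for the complete graph.

### 2.2 Parity Policies

**Definition 1 (Chain).** A chain has buffers $v\in\mathbb Z/p\mathbb Z$. Buffer $v$ has Poisson arrival rate $a_v\ge0$, dedicated service rate $d_v\ge0$ and an integer step $\kappa_v\ge1$. Its *level* is $L_v=\lfloor q_v/\kappa_v\rfloor$.

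*Link* $v$ is a share $\delta$ of the capacity of one server compatible with buffers $v$ and $v+1$. It serves the buffer with the higher level. In a tie, it serves $v$ if the level is odd and $v+1$ if it is even. Service offered to an empty buffer is lost.

Equivalently, buffer $v$ is offered service at rate $d_v+\delta+f_v-f_{v-1}$, where
$$f_v=\delta\cdot\mathbf 1\{L_v\ge\ell\ge L_{v+1}\text{ for some odd integer }\ell\}.\tag{3}$$
The *slack* of buffer $v$ is $s_v=d_v+\delta-a_v$. A single buffer with only dedicated service also counts as a chain.

**Definition 2 (Parity policy).** A parity policy splits each arrival stream among buffers by independent coin flips, and each server's capacity into fixed shares, so that the system becomes a collection of chains.

A server's decision thus depends only on the current lengths of buffers that it can serve.

### 2.3 Main Results

**Definition 3 (Finite-load ERP number).** For $\delta>0$, the *$\delta$-support* of $x$ is the graph on $\mathcal I\cup\mathcal J$ with edges $\{e:x_e\ge\delta\}$. Let $\mathrm{ERP}_\delta$ be the minimum, over $x\in\mathcal T(\nu,\mu)$, of the number of components of the $\delta$-support that contain a class.

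For all sufficiently small $\delta$, this is the ERP number of Varma and Maguluri.

**Theorem 1.** *Let the load be $1-\epsilon$.*

*(a) For every graph and every $\delta>0$, some parity policy with at most $N$ buffers has cost*
$$Q\le\mathrm{ERP}_\delta\,\frac{1-\epsilon}{\epsilon}+C\,\frac{\nu(\mathcal I)}{\delta}\log^3\Big(N+\frac1\epsilon\Big).$$

*(b) On the long chain with $n\ge3$ and $\nu_i=\mu_j=1$, no splitting is needed. The rule of Section 1.1, with a suitable $\kappa=\Theta(\log^2(n+1/\epsilon))$, has cost*
$$Q\le\frac{1-\epsilon}{\epsilon}+Cn\log^3\Big(n+\frac1\epsilon\Big).$$

On the long chain each class is served at rate at most two, so it is nonempty at least a fraction $(1-\epsilon)/2$ of the time. Hence $Q^*\ge n(1-\epsilon)/2$. Together with (2), this locates the onset of pooling at $\epsilon\approx1/n$, up to a factor $\log^3n$.

For the next theorem, put
$$\Lambda=1+\big\lceil\log_2(N\lambda_{\max}/\lambda_{\min})\big\rceil .$$
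This quantity does not depend on the load.

**Theorem 2.**

*(a) Suppose that each component of $G$ becomes a tree after deleting at most $c$ edges. For all rates with $Q^*<\infty$, some parity policy has cost*
$$Q\le C(c+1)\Lambda^4\,(Q^*+N).$$

*(b) For every $G,\nu,\mu$ with $\mathcal T(\nu,\mu)\ne\emptyset$, there is $\epsilon_0>0$ such that, at every load $1-\epsilon$ with $\epsilon\le\epsilon_0$, some parity policy has cost*
$$Q\le C\Lambda^4\,Q^*.$$

*Both policies use at most $N\Lambda$ buffers.*

MaxWeight, in which each server works on a longest compatible queue, is also a local rule. It satisfies neither guarantee.

**Proposition 1.** *Let $m=n\ge2$ and $\nu_i=\mu_j=1$. Let server $j<n$ serve classes $j$ and $j+1$, and let server $n$ serve class $n$. MaxWeight, with any stationary tie-breaking rule, has $\epsilon Q\to n$ as $\epsilon\downarrow0$. For every $\epsilon\le1/(2n)$, some parity policy has $\epsilon Q\le C\log^4n$.*

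The first assertion is the continuous-time form of the formula of Varma and Maguluri, since this path has ERP number $n$. The second shows that the edges they call redundant can remove almost all of that delay. The proof is in Appendix C.

## 3. Analysis of a Chain

Write $a=\sum_va_v$, $s=\sum_vs_v$ and $K=\sum_v\kappa_v$.

**Proposition 2.** *If $s_v\ge0$ for all $v$ and $s>0$, the steps can be chosen so that the chain is positive recurrent and its cost is at most*
$$\frac as+C\Big(\frac a\delta+p\Big)\log^3\Big(2p+\frac{p\delta}{s}\Big).$$
*If the $a_v$ are equal, the steps are equal and of order $(1+a_v/\delta)\log^2(2p+p\delta/s)$.*

For $p=1$ the chain is an M/M/1 queue with mean $a/s$, so assume $p\ge2$. We first study a *free* process in which buffers may become negative. An *arc* is a set of cyclically consecutive buffers, possibly all of them.

### 3.1 Balance of the Free Process

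The first lemma is deterministic.

**Lemma 1.** *Let $y:[0,T]\to\mathbb R^p$ be Lipschitz, with $y(0)=0$ and $y_v'=b_v+f_{v-1}-f_v$ almost everywhere. Suppose that $0\le f_v\le\delta$, that $|b(S)|\le\delta/20$ for every arc $S$, and that for all integers $\ell$,*
$$\begin{aligned}
y_v/\kappa_v\ge\ell+\tfrac12\ge y_{v+1}/\kappa_{v+1},\ \ \ell\text{ odd}&\ \Longrightarrow\ f_v=\delta,\\
y_v/\kappa_v\le\ell+\tfrac12\le y_{v+1}/\kappa_{v+1},\ \ \ell\text{ even}&\ \Longrightarrow\ f_v=0 .
\end{aligned}\tag{4}$$
*Put $\bar y=\sum_vy_v/K$. Then $|y_v/\kappa_v-\bar y|\le32\log_2(2K/\kappa_{\min})$ for all $v$ and all times.*

The second lemma puts the noise in the form that Lemma 1 needs. Given numbers $r_v\ge\delta$ with average $\bar r$, and $\omega\ge\log(4p)$, set
$$U=\frac{\bar r}{\delta},\qquad T=\frac{Ue^{\omega}}{\delta},\qquad\kappa_v=\Big\lceil\frac{r_v}{\bar r}\Big\rceil\big\lceil C_1\omega^2U\big\rceil,\tag{5}$$
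where $C_1$ is a large absolute constant. Then $K/\kappa_{\min}\le2p$ and $K\le CpU\omega^2$.

**Lemma 2.** *Let $M_v$ be compensated sums of jumps of size $\pm1$, with no simultaneous jumps and with jump intensities at most $r_v$. With probability at least $1-e^{-24\omega}$, one can write*
$$M_v(t)=A_v(t)+\int_0^tb_v\qquad(0\le t\le T),$$
*where $|A_v(t)|<\kappa_v/2$, and $|b(S)|\le\delta/40$ for every arc $S$ at all times.*

Both lemmas are proved in Appendix A. They combine as follows.

**Lemma 3.** *With $M$ as in Lemma 2, suppose that*
$$h_v(t)=M_v(t)+\int_0^t(f_{v-1}-f_v-s_v),$$
*where $f$ is given by (3) with $L_v=\lfloor h_v/\kappa_v\rfloor$. Assume $s_v\ge0$ and $s\le\delta/40$. Put*
$$H=\sum_vh_v,\qquad\Omega=\sup_{t\le T}\max_v\Big|\frac{h_v(t)}{\kappa_v}-\frac{H(t)}K\Big| .$$
*Then $\Omega\le C\omega$ with probability at least $1-e^{-24\omega}$, and $\|\Omega\|_6\le C\omega$.*

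*Proof.* On the event of Lemma 2, put $y=h-A$. Since $|A_v|<\kappa_v/2$, the inequality $y_v/\kappa_v\ge\ell+\frac12$ implies $L_v\ge\ell$, and the reverse inequality implies $L_v\le\ell$. Thus (3) gives (4). Lemma 1 applies with drifts $b_v-s_v$ and yields $\Omega\le32\log_2(4p)+1$.

On every outcome, $|h_v|\le\sup|M_v|+2\delta T$. We have $\kappa_v\ge U\ge1$ and $r_vT\le pU^2e^\omega$, so (1) gives $\|\Omega\|_{12}\le Ce^{2\omega}$. By Hölder's inequality, the exceptional event contributes at most $Ce^{2\omega}(e^{-24\omega})^{1/12}=C$ to $\|\Omega\|_6$. ∎

### 3.2 Proof of Proposition 2

**Step 1 (Parameters).** Choose the steps by (5), with
$$r_v=3(a_v+\delta),\qquad s'=\min\{s,\delta/40\},\qquad\omega=3\log(p\delta/s')+C_0,$$
where $C_0$ is a large absolute constant. Then $pU=3(a/\delta+p)$, and $\omega$ has order $\log(2p+p\delta/s)$. Define less favorable rates by
$$s_v'=s_vs'/s,\qquad a_v'=\max\{a_v,\delta-s_v'\},\qquad d_v'=a_v'+s_v'-\delta .$$
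They satisfy $a_v'\ge a_v$, $0\le d_v'\le d_v$ and $a_v'+d_v'+2\delta\le r_v$. If $s'=s$, the rates are unchanged. In either case, $a'=\sum_va_v'$ satisfies
$$a'/s'\le a/s+CpU.\tag{6}$$

Let $h$ start at zero. Let $h_v$ increase at rate $a_v'$ and decrease at rate $d_v'+\delta+f_v-f_{v-1}$, whatever its sign. Lemma 3 applies to $h$. The sum $H$ is a random walk with upward rate $a'$ and downward rate $a'+s'$.

**Step 2 (Comparison).** Drive $h$ and the true chain $q$ by common Poisson points with uniform marks. A jump occurs when the mark is below the current rate.

For an even integer $\ell$, the shifted path $h+\ell\kappa$ follows the same dynamics as $h$, because (3) is unchanged. We claim that if it starts above $q$ and stays nonnegative, then it stays above $q$.

By (3), the service rate of buffer $v$ is nonincreasing in the other coordinates. So when the two paths agree at $v$, the lower path has at least as large a service rate and at most as large an arrival rate. The order could fail only through a service at $q_v=0$. That would make the upper path negative, which proves the claim.

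Put $V(t)=K\max_vq_v(t)/\kappa_v$, an upper bound on $\sum_vq_v(t)$. The comparison is pathwise, so we may take $\ell$ to be the least even integer that is at least
$$\max\Big\{\frac{V(0)}K,\ \Omega-\frac1K\min_{t\le T}H(t)\Big\}.$$
This gives
$$V(T)\le\max\{V(0)+H(T),\,Y\}+Z,\tag{7}$$
where $Y=H(T)-\min_{t\le T}H(t)$ and $Z=2K(\Omega+1)$.

**Step 3 (Steady state).** The variable $Y$ is the length of an M/M/1 queue started empty, so $\mathbb EY\le a'/s'$. Lemma 3 gives $\|Z\|_6\le CpU\omega^3$. Also $Y\le2\sup_{t\le T}|H(t)+s't|$. With (1), we obtain
$$\|Y\|_6+\|Z\|_6+\|H(T)+s'T\|_6\le CpUe^{\omega/2}.$$
The choice of $\omega$ gives $s'T\ge e^{C_0/3}pUe^{2\omega/3}$. For large $C_0$, the variable $X=H(T)+Z$ therefore has mean at most $-s'T/2$.

Start $q$ empty and apply (7) on successive intervals of length $T$, restarting $h$ each time. The resulting triples $(X_k,Y_k,Z_k)$ are independent and identically distributed. Unrolling the recursion gives
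$$\mathbb EV(kT)\le\mathbb E(Y+Z)+\sum_{j\ge1}\mathbb E\,(Y_0+Z_0+X_1+\dots+X_j)_+ .$$

Let $\zeta_j=Y_0+Z_0+\sum_{i=1}^j(X_i-\mathbb EX)$. The Marcinkiewicz–Zygmund inequality gives $\|\zeta_j\|_6\le C\sqrt j\,pUe^{\omega/2}$. Since $(\zeta-b)_+\le\zeta^6/b^5$ for $b>0$, the last sum is at most
$$\sum_{j\ge1}\frac{Cj^3(pU)^6e^{3\omega}}{(js'T)^5}\le CpU .$$
By (6), $\mathbb EV(kT)\le a/s+CpU\omega^3$ for all $k$.

A buffer of the highest level is always offered service, so the empty state is reachable from every state. The bounded means then imply positive recurrence. Fatou's lemma gives the same bound for the stationary mean, which equals the cost. ∎

## 4. From Chains to Flexibility Graphs

### 4.1 Proof of Theorem 1

**Lemma 4.** *Let $z\ge0$ be supported on $\mathcal E$, with row sums $z_i$. Let $0\le\alpha_i\le z_i$, with $s=\sum_i(z_i-\alpha_i)>0$. Suppose that a tree in $G$ with $t$ edges contains every class with $z_i>0$, and that $z_e\ge\delta$ on its edges.*

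*Then a chain with $\max\{t,1\}$ buffers, using capacity $\sum_iz_{ij}$ of server $j$, serves arrival rates $\alpha$ at cost at most*
$$\frac{\alpha(\mathcal I)}s+C\Big(\frac{\alpha(\mathcal I)}\delta+t\Big)\log^3\Big(2+2t+\frac{t\delta}s\Big).$$

*Proof.* If $t=0$, use one buffer with dedicated service. Otherwise, take a closed walk that traverses each tree edge twice. Make a buffer for each visit to a class and a link of capacity $\delta$ for each visit to a server.

Each node is visited as often as its degree in the tree. The links can therefore be paid for by subtracting $\delta$ from $z$ on every tree edge. Give the rest of row $i$ to one buffer of class $i$ as dedicated service.

The numbers $d_v+\delta$ sum to $z_i$ over the buffers of class $i$. Split $\alpha_i$ in proportion to them. All slacks are then nonnegative and sum to $s$, so Proposition 2 applies. ∎

For Theorem 1(a), take $x$ attaining $\mathrm{ERP}_\delta$. Consider a component of its $\delta$-support with class set $A\neq\emptyset$. Apply Lemma 4 to a spanning tree of the component, with $z$ equal to the rows of $x$ in $A$ and $\alpha=\lambda$ on $A$.

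Here $s=\epsilon\nu(A)$ and $t\delta\le\nu(A)$, so $t\delta/s\le1/\epsilon$. The cost is at most $(1-\epsilon)/\epsilon+C(\nu(A)/\delta)\log^3(N+1/\epsilon)$. Summing over components proves (a).

Part (b) is Proposition 2 with $p=n$, $\delta=1$, $d_v=0$ and $a_v=1-\epsilon$. ∎

### 4.2 Proof of Theorem 2

A *plan* is a matrix $x\ge0$ supported on $\mathcal E$, with column sums $\mu_j$ and with surpluses $\sigma_i=\sum_jx_{ij}-\lambda_i\ge0$.

The *width* $\beta_i(x)$ of class $i$ is the largest $\delta$ such that its component in the $\delta$-support contains a class with surplus at least $\delta/\Lambda$. Put
$$B(x)=\sum_i\frac{\lambda_i}{\beta_i(x)} .$$

**Lemma 5.** *For every plan with positive widths, some parity policy with at most $N\Lambda$ buffers has cost at most $C\Lambda^3(B(x)+N\Lambda)$.*

The lower bound uses cuts. For $S\subseteq\mathcal I\cup\mathcal J$, let
$$\operatorname{cut}_x(S)=\sigma(S\cap\mathcal I)+\sum_{e\text{ with one end in }S}x_e .$$
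This is the cut function of an undirected network with an extra node $0$, which is joined to each class $i$ with capacity $\sigma_i$.

**Lemma 6.** *For every policy of finite cost $Q$, there is a plan $x$ such that*
$$\sum_{S\in\mathcal F}\frac{\lambda(S\cap\mathcal I)}{\operatorname{cut}_x(S)}\le2Q+m\tag{8}$$
*for every family $\mathcal F$ of disjoint sets that each contain a class. In particular, these cuts are positive.*

A large cut may consist of many thin edges, whereas a chain needs wide ones. The next two lemmas modify the plan to close this gap.

**Lemma 7.** *Under the hypothesis of Theorem 2(a), if a plan satisfies (8), then some plan $x'$ has $B(x')\le C(c+1)\Lambda(Q+m)$.*

**Lemma 8.** *For every $G,\nu,\mu$ with $\mathcal T(\nu,\mu)\neq\emptyset$, there is $\epsilon_1>0$ with the following property. If $\epsilon\le\epsilon_1$ and a plan at load $1-\epsilon$ satisfies (8), then some plan $x'$ has $B(x')\le C\Lambda(Q+m)$.*

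Appendix B proves these four lemmas. To deduce Theorem 2, apply Lemma 6 to a policy of cost at most $Q^*+1$. Lemmas 7 and 5 then give part (a).

Lemmas 8 and 5 give cost at most $C\Lambda^4(Q^*+N)$. If also $\epsilon\le1/(N+1)$, then $Q^*\ge N$ by (2). This proves part (b). ∎

## 5. Conclusion and Future Work

In sparse Markovian parallel server systems, rounding queue lengths and alternating the tie-breaking rule comes within a polylogarithmic factor of centralized control, up to a nearly linear additive term. In sufficiently heavy traffic, a polylogarithmic guarantee holds on every graph. It does not require CRP, and MaxWeight does not satisfy it.

We have not proved such a guarantee for all graphs at all loads. The obstacle is a pair of well-pooled subsystems joined only by many thin parallel paths, which one chain cannot use together. We also do not claim that the powers of the logarithm are optimal. Class-dependent service speeds and policies that do not know the rates are further open directions.

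## Appendix A. Proofs for a Chain

### A.1 Proof of Lemma 1

Put $\rho=\delta/20$. Extend $y$, $b$ and $f$ by zero to negative times. The hypotheses still hold, since the premises in (4) are then false. Extend the buffer indices periodically to $\mathbb Z$. For $u\le v$, define
$$e_\ell(u,v)=\sum_{w=u+1}^v\big(y_w-(\ell+\tfrac12)\kappa_w\big),\qquad\Psi_\ell=\sup_{u\le v}e_\ell(u,v).$$

When $\bar y\le\ell+\frac12$, deleting a full period cannot decrease $e_\ell$. Its supremum over either endpoint is then attained with $v-u<p$. For such pairs, almost everywhere,
$$\Big|\frac{d}{dt}e_\ell(u,v)-(f_u-f_v)\Big|\le\rho.\tag{9}$$
A maximum of finitely many Lipschitz functions has, almost everywhere, the derivative of any function attaining it.

**Claim 1.** *Let $\ell$ be even, $E>0$, $\tau=E/(\delta-\rho)$ and $t_1=t_0+\tau\le T$. If $\bar y\le\ell+\frac12$ on $[t_0,t_1]$ and $\Psi_\ell(t_0)\le E$, then $\Psi_{\ell+2}(t_1)\le E/2$.*

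*Proof.* Fix $u$ and put $P=\max_{v\ge u}e_{\ell+1}(u,v)\ge0$. Since $\Psi_{\ell+2}\le\Psi_{\ell+1}$ and $2\rho\tau\le E/2$, it suffices to show $P(t_1)\le2\rho\tau$.

When $P>0$, a maximizer has $v>u$. Comparison with $v-1$ and $v+1$ gives
$$y_v/\kappa_v\ge\ell+\tfrac32\ge y_{v+1}/\kappa_{v+1}.$$
As $\ell+1$ is odd, $f_v=\delta$. By (9), $P'\le\rho-(\delta-f_u)\le\rho$. If $P$ vanishes somewhere on $[t_0,t_1]$, then $P(t_1)\le\rho\tau$. Otherwise,
$$P(t_1)\le P(t_0)+\rho\tau-\int_{t_0}^{t_1}(\delta-f_u).\tag{10}$$

In the latter case, fix $v<u+p$ attaining $P(t_0)$, and put $R=\max_{w\le v}e_\ell(w,v)$. When $R>0$, a maximizer has $w<v$ and
$$y_w/\kappa_w\le\ell+\tfrac12\le y_{w+1}/\kappa_{w+1}.$$
As $\ell$ is even, $f_w=0$, so $R'\le\rho-f_v$.

The function $R(t)-\int_{t_0}^t(\delta-f_v)$ starts at a value at most $E$. It decreases at rate at least $\delta-\rho$ whenever it is positive, so it is nonpositive at $t_1$. Using (9) and $e_\ell\ge e_{\ell+1}$, we get
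$$\int_{t_0}^{t_1}(\delta-f_v)\ \ge\ e_\ell(u,v)(t_1)\ \ge\ P(t_0)-\rho\tau+\int_{t_0}^{t_1}(f_u-f_v).$$
Thus $\int_{t_0}^{t_1}(\delta-f_u)\ge P(t_0)-\rho\tau$. Substitution in (10) proves the claim. ∎

Put $D=32\log_2(2K/\kappa_{\min})$. Suppose that $t$ is the first time at which $\max_v|y_v/\kappa_v-\bar y|=D$. Consider the interval of length $2KD/(\delta-\rho)$ ending at $t$. Since $|\bar y'|\le\rho/K$, the mean changes by at most $2D/19<D/8$ on it.

Let $\ell$ be the least even integer with $\ell+\frac12\ge\bar y(t)+D/8$. Throughout the interval, $\bar y\le\ell+\frac12$ and $\Psi_\ell\le KD$.

Let $J=\lceil\log_2(KD/\kappa_{\min})\rceil$. Apply Claim 1 successively for $j=0,\dots,J-1$, with level $\ell+2j$ and $E=2^{-j}KD$, timing the last application to end at $t$. The durations fit in the interval. We obtain $\Psi_{\ell+2J}(t)\le\kappa_{\min}$, so for every $v$,
$$y_v(t)/\kappa_v-\bar y(t)\le D/8+2J+3<D .$$

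The triple $(-y,-b,\delta-f)$ satisfies the same hypotheses, because $\ell\mapsto-\ell-1$ reverses parity. Hence also $\bar y(t)-y_v(t)/\kappa_v<D$. This contradicts the choice of $t$. ∎

### A.2 Proof of Lemma 2

Choose integers $w_v$ between $\lceil r_v/\bar r\rceil$ and $2\lceil r_v/\bar r\rceil$ whose sum is a power of two, $W=2^k\le4p$. Assign $w_v$ consecutive sites of $\{1,\dots,W\}$ to buffer $v$, in order. Let $\widetilde M(t)\in\mathbb R^W$ equal $M_v(t)/w_v$ at each site of $v$.

Let $E_j$ average over dyadic blocks of length $2^j$. Put $\Pi_j=E_{j-1}-E_j$ for $1\le j\le k$, and $\Pi_{k+1}=E_k$. These orthogonal projections sum to the identity. For $0<\gamma\le1$, define
$$\Gamma=\gamma\sum_{j=1}^{k+1}2^{-j}\Pi_j=\gamma\Big(\frac12I-\sum_{j=1}^k2^{-j-1}E_j\Big).$$
The eigenvalues of $\Gamma$ lie in $(0,1)$. The matrix $I-\Gamma$ is nonnegative, with row sums at most one.

Put $\Delta=U/\delta$, $\phi(0)=0$, and
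$$\phi(i+1)=(I-\Gamma)\phi(i)+\widetilde M((i+1)\Delta)-\widetilde M(i\Delta).$$
On $[i\Delta,(i+1)\Delta)$, let $b_v$ be the sum of $\Gamma\phi(i)/\Delta$ over the sites of $v$. Set $A_v(t)=M_v(t)-\int_0^tb_v$. Then $A_v(i\Delta)$ is the sum of $\phi(i)$ over the sites of $v$.

Fix a vector $g$. By Cauchy–Schwarz and $r_v\le w_v\bar r$, the predictable variation of $\langle g,\widetilde M\rangle$ over one period is at most $\bar r\Delta|g|^2=U^2|g|^2$. Expanding the recursion shows that $\langle g,\phi(i)\rangle$ is the terminal value of a martingale. Its jumps are at most $\max_z|g_z|$, and its predictable variation is at most
$$U^2\sum_{l\ge0}|(I-\Gamma)^lg|^2\le U^2\langle g,\Gamma^{-1}g\rangle .$$
We use two choices of $g$.

- For a coordinate vector, $|\Pi_jg|^2=2^{-j}$ when $j\le k$, and $|\Pi_{k+1}g|^2=2^{-k}$. Hence $\langle g,\Gamma^{-1}g\rangle=(k+2)/\gamma$.
- Let $g=\Gamma\mathbf 1_S$, where $S$ is an initial segment of sites. At most one block contributes to $\Pi_j\mathbf 1_S$, so $|\Pi_j\mathbf 1_S|^2\le2^j$. Hence $\langle g,\Gamma^{-1}g\rangle\le\gamma(k+1)$. Also $\max_z|g_z|\le\gamma$.

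Apply (1) with $x=30\omega$ to these martingales, and to each $M_v$ within each period, for all $i\le e^\omega$. There are at most $6e^{2\omega}$ events, and $k\le C\omega$. With probability at least $1-e^{-24\omega}$, we therefore have simultaneously
$$|\phi_z(i)|\le\frac{CU\omega}{\sqrt\gamma},\qquad|\langle\mathbf 1_S,\Gamma\phi(i)\rangle|\le CU\omega\sqrt\gamma,$$
$$\sup_{0\le u\le\Delta}|M_v(i\Delta+u)-M_v(i\Delta)|\le Cw_vU\omega .$$

Take $\gamma$ to be a small absolute constant times $\omega^{-2}$, so that the second bound is at most $U/120$. Every arc is a signed sum of at most three initial segments. Its $b$-sum is therefore at most $U/(40\Delta)=\delta/40$ in absolute value.

The three bounds now give $|A_v(t)|\le Cw_vU\omega^2$ on $[0,T]$. This is less than $\kappa_v/2$ when $C_1$ is large. ∎

## Appendix B. Proofs for Flexibility Graphs

We use the following *dyadic grouping* of positive numbers $(w_i)_{i\in\mathcal I}$. Put $\delta_k=2^k\min_iw_i$ for $0\le k<\Lambda$. Let $\mathcal I_k$ contain the classes for which $\delta_k$ is the largest of these values not exceeding $w_i$. Since $2^{\Lambda-1}\ge\lambda(\mathcal I)/\lambda_{\min}$,
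$$\frac{\lambda(\mathcal I_{\Lambda-1})}{\delta_{\Lambda-1}}\le\frac{\lambda_{\min}}{\delta_0},\qquad\sum_k\frac{\lambda(\mathcal I_k)}{\delta_k}\le3\sum_i\frac{\lambda_i}{w_i}.\tag{11}$$

### B.1 Proof of Lemma 5

Group the widths dyadically. A *cluster of scale $k$* is a component of the $\delta_k$-support that meets $\mathcal I_k$. It contains a class $o$ with $\sigma_o\ge\delta_k/\Lambda$. Choose one such class as its root.

Choose a spanning tree of each cluster and reserve $\delta_k/4$ on each of its edges. Clusters of one scale are disjoint, so the total reserved on $e$ is at most
$$\sum_{k:\,\delta_k\le x_e}\delta_k/4\le x_e/2 .$$
For $i\in\mathcal I_k$, give the unreserved part of row $i$ to its cluster of scale $k$. This writes $x$ as a sum of matrices $z$, one for each cluster.

The root of a cluster has $z_o\ge\delta_k/(4\Lambda)$. If the tree has an edge, this follows from the reservation. Otherwise $o\in\mathcal I_k$, and the cluster receives at least half of row $o$, which is at least $\sigma_o/2$.

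Allow the cluster to accept class $i$ at any rate up to $z_i$, less $\delta_k/(4\Lambda)$ if $i$ is its root. The deductions for class $i$ total at most $\sigma_i/2$. Its allowances therefore sum to at least $\lambda_i$, and we can split all arrivals within them.

A cluster of scale $k$ with $t$ tree edges now has slack at least $\delta_k/(4\Lambda)$. Its arrival rate is at most $\lambda(A)+t\delta_k/4$, where $A$ is its intersection with $\mathcal I_k$. Lemma 4, with $\delta=\delta_k/4$, bounds its cost by $C\Lambda^3(\lambda(A)/\delta_k+t)$.

Each scale uses at most $N$ buffers and at most $N$ tree edges. Summing over clusters and using (11) completes the proof. ∎

### B.2 Proof of Lemma 6

Regard each server's unused capacity as offered to one fixed compatible class. This gives offered rates $\hat\xi_{ij}$ with column sums $\mu_j$, and unused rates $u_i\ge0$ at the classes.

The time-averaged laws of $(q,\hat\xi,u)$ are tight, because the cost is finite and the rates are bounded. Take a weak limit along a subsequence. Under this limit $\mathbb E\sum_iq_i\le Q$. Put $x=\mathbb E\hat\xi$.

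For a nonempty set $A$ of classes, let $D$ be its total departure rate and let $\pi_k=\mathbb P[q(A)=k]$. Along a path, the numbers of upcrossings and downcrossings between $k$ and $k+1$ differ by at most one. Hence
$$\lambda(A)\pi_k=\mathbb E[D;\ q(A)=k+1].$$
Summing over $k$ gives $\mathbb ED=\lambda(A)$. For singletons, this shows that $x$ is a plan with $\sigma_i=\mathbb Eu_i$. Summing only from $k$ onward gives
$$\lambda(A)\pi_k=\mathbb E[D-\lambda(A);\ q(A)>k].\tag{12}$$

Let $S=A\cup F$ with $F\subseteq\mathcal J$. In block-sum notation,
$$D=\mu(F)+\hat\xi(A,F^c)-\hat\xi(A^c,F)-u(A).$$
Consequently,
$$D-\mathbb ED\le\hat\xi(A,F^c)+x(A^c,F)+\sigma(A).$$
The right side is nonnegative and has mean $\operatorname{cut}_x(S)$. By (12), every $\pi_k$ is at most $\theta=\operatorname{cut}_x(S)/\lambda(A)$. In particular, $\theta>0$.

Adding an independent uniform variable on $[0,1]$ to $q(A)$ gives a nonnegative variable with density at most $\theta$. Its mean is at least $1/(2\theta)$. Thus $1/\theta\le2\mathbb Eq(A)+1$. Summing over $\mathcal F$ proves (8). ∎

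### B.3 Proof of Lemma 7

Group the numbers $\chi_i=\min_{S\ni i}\operatorname{cut}_x(S)$ dyadically.

**Step 1 (Size of each group).** For $k<\Lambda-1$, the group $\mathcal I_k$ is covered by sets with cut less than $2\delta_k$. Undirected cuts satisfy
$$\operatorname{cut}_x(S\setminus S')+\operatorname{cut}_x(S'\setminus S)\le\operatorname{cut}_x(S)+\operatorname{cut}_x(S').$$
If two sets of the cover overlap, one can therefore be replaced by its difference with the other, keeping its cut below $2\delta_k$. This preserves the union and reduces the total size. Repeating makes the sets disjoint.

By (8), $\lambda(\mathcal I_k)/\delta_k\le2(2Q+m)$. By (11), the term for $k=\Lambda-1$ is at most the term for $k=0$. Hence
$$\sum_k\lambda(\mathcal I_k)/\delta_k\le2\Lambda(2Q+m).\tag{13}$$

**Step 2 (A cut condition).** Fix $k$ and call an edge *heavy* if $x_e\ge\eta=\delta_k/(4(c+1))$. In each component of the heavy edges that meets $\mathcal I_k$, choose one class of $\mathcal I_k$ as a terminal. We claim that every set $S$ containing $r\ge1$ terminals has
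$$\operatorname{cut}_x(S)\ge r\delta_k/2.\tag{14}$$

Cuts add over components of $G$, so assume that $G$ is connected. Take a spanning tree containing a spanning tree of every heavy component. Delete $r-1$ light tree edges to separate the $r$ terminals in $S$. This partitions the nodes into $r$ parts without splitting a heavy component.

At most $r-1+c\le(c+1)r$ edges join different parts, and all of them are light. The intersection of $S$ with each part contains a terminal, so its cut is at least $\delta_k$. Therefore
$$r\delta_k\le\operatorname{cut}_x(S)+2(c+1)r\eta,$$
which is (14).

**Step 3 (Moving the surplus).** By (14) and the max-flow min-cut theorem, the undirected network carries a flow from node $0$ that delivers $\delta_k/2$ to every terminal. Add to $x_{ij}$ the signed flow from $j$ to $i$, and call the result $x^k$.

The capacity bounds give $x^k\ge0$, and conservation at the servers preserves the column sums. The flow from $0$ to class $i$ is at most $\sigma_i$. Thus $x^k$ is a plan with surplus at least $\delta_k/2$ at each terminal.

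Finally, put
$$x'=\frac x2+\frac1{2\Lambda}\sum_kx^k .$$
Each class of $\mathcal I_k$ is joined to a terminal by edges of weight at least $\delta_k/(8(c+1))$. That terminal has surplus at least $\delta_k/(4\Lambda)$. Hence $\beta_i(x')\ge\delta_k/(8(c+1))$, and (13) gives the result. ∎

### B.4 Proof of Lemma 8

We use the CRP decomposition of Varma and Maguluri (2021). An edge is *redundant* if it is zero at every point of $\mathcal T(\nu,\mu)$. Deleting these edges leaves connected components $G_l$, with class sets $A_l$ and server sets $F_l$. We need three facts from that paper:

- $\nu(A_l)=\mu(F_l)$ for every $l$;
- some $x^\circ\in\mathcal T(\nu,\mu)$ is positive on every nonredundant edge;
- the digraph with an arc $l\to l'$ whenever $l\ne l'$ and a server of $F_l$ can serve a class of $A_{l'}$ is acyclic.

Let $\epsilon_1$ be the least positive entry of $x^\circ$, divided by $3\nu(\mathcal I)$.

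**Step 1 (Slack flows).** A *slack flow* consists of nonnegative amounts $g(l,l')$ on the arcs and $\sigma(l)$ at the nodes, satisfying
$$y_l:=\epsilon\nu(A_l)+\sum_{l'}g(l',l)=\sigma(l)+\sum_{l'}g(l,l').\tag{15}$$
Acyclicity gives $\epsilon\nu_{\min}\le y_l\le\epsilon\nu(\mathcal I)$.

The given plan defines a slack flow by $g(l,l')=x(A_{l'},F_l)$ and $\sigma(l)=\sigma(A_l)$. It has $\operatorname{cut}_x(G_l)\le2y_l$, so (8) gives
$$\sum_l\lambda(A_l)/y_l\le2(2Q+m).\tag{16}$$

Say that a slack flow *covers $l$ at width $\eta$* if some directed path from $l$ carries at least $\eta$ on each arc and ends at a node with $\sigma\ge\eta$. The path may have length zero.

**Step 2 (Random packets).** Fix $\eta>0$. We construct a random slack flow that covers each $l$ with $y_l\ge8\eta$, at width $\eta$, with probability at least $3/4$.

Process the nodes in topological order. Node $l$ holds its supply $\epsilon\nu(A_l)$ and the packets it has received. Keep packets of size $\eta$ intact. Merge everything else and cut it into packets of size $\eta$ and at most one smaller packet. Independently, send each packet to $l'$ with probability $g(l,l')/y_l$, or stop it with probability $\sigma(l)/y_l$. The amounts sent and stopped form a slack flow.

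Fix a target $l$, and let $Y$ be the mass it holds when processed. Let $\varphi(l')$ be the probability that a single packet starting at $l'$ visits $l$. Set $\varphi=0$ for stopped packets. Until $l$ is processed, the mass-weighted sum of $\varphi$ is a martingale. It ends at $Y$. It starts at $y_l$, because the expected masses satisfy the recursion (15).

Moving a packet of size $w\le\eta$ contributes $w^2\operatorname{Var}(\varphi)$ to the martingale's variance, where $\operatorname{Var}(\varphi)$ is taken over the packet's next position. The same move increases the expected mass-weighted sum of $\varphi^2$ by $w\operatorname{Var}(\varphi)$. That sum is nonnegative and also ends at $Y$. Hence $\operatorname{Var}Y\le\eta y_l$.

For $y_l\ge8\eta$, Chebyshev's inequality gives $\mathbb P[Y<\eta]\le8/49<1/4$. If $Y\ge\eta$, node $l$ holds a full packet, whose subsequent path covers $l$.

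**Step 3 (Mixing).** Put $\delta_k=2^k\epsilon\nu_{\min}$ for $0\le k<\Lambda$. Let group $k$ consist of the nodes with $\delta_k\le y_l<2\delta_k$, and let $W_k$ be the sum of their weights $\lambda(A_l)$.

Apply Step 2 with $\eta=\delta_k/8$. In rounds $r=1,2,\dots$, choose a realization covering at least three quarters of the weight still uncovered in group $k$. Finitely many rounds cover the group, and the weight first covered in round $r$ is at most $4^{1-r}W_k$.

Form a convex combination in which this realization has coefficient $2^{-r}/\Lambda$, giving the remaining coefficient to the original flow. A node first covered in round $r$ is now covered at width $\eta_l=2^{-r}\delta_k/(8\Lambda)$. By (16),
$$\sum_l\frac{\lambda(A_l)}{\eta_l}\le32\Lambda\sum_k\frac{W_k}{\delta_k}\le128\Lambda(2Q+m).\tag{17}$$

**Step 4 (Return to a plan).** Put the mixed flow of each arc on one corresponding edge of $G$. Prescribe the mixed surplus of each component at one of its classes. Within $G_l$, start from $x^\circ$ and correct the row and column sums along a spanning tree.

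By (15), the required row and column changes have equal totals, so this correction is possible. Their absolute values sum to at most $2\epsilon\nu(\mathcal I)$, which also bounds the change on each tree edge. Since $\epsilon\le\epsilon_1$, every nonredundant edge retains weight at least $\epsilon\nu(\mathcal I)\ge\max_l\eta_l$.

The result is a plan $x'$ with $\beta_i(x')\ge\eta_l$ for all $i\in A_l$. Inequality (17) completes the proof. ∎

## Appendix C. Proof of Proposition 1

**Parity policy.** Set $x_{j+1,j}=j\epsilon$ and $x_{jj}=1-j\epsilon$ for $j<n$, and set $x_{nn}=1$. This is a plan with surplus $n\epsilon$ at class $n$. For $\epsilon\le1/(2n)$, it has $\beta_i\ge i\epsilon$, so $B(x)\le(1+\log n)/\epsilon$. Lemma 5 gives cost at most $C\log^4n/\epsilon$.

**MaxWeight.** We follow the standard drift argument, using this consequence of Hajek (1982) and uniformization. Consider a Markov chain with total jump rate at most $2n$, and a nonnegative function of its state that starts at zero and changes by at most one per jump. If its drift is at most $-\theta<0$ whenever it exceeds $b$, then each of its moments is bounded, uniformly in time, in terms of $n,\theta,b$.

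Let $\mathcal L$ be the generator, $g_j=q_{j+1}-q_j$, and $D_i$ the departure rate of class $i$. Under MaxWeight,
$$\mathcal L|q|^2=-2\epsilon\sum_iq_i-2\sum_{j<n}(g_j)_++\sum_i(1-\epsilon+D_i).$$
By concavity of the square root, $|q|$ has negative drift outside a finite set. The chain therefore has a stationary law with finite moments. Taking expectations gives
$$\epsilon Q=n(1-\epsilon)-\sum_{j<n}\mathbb E(g_j)_+ .\tag{18}$$

Classes $1,\dots,j$ need service at rate $j(1-\epsilon)$, and only servers $1,\dots,j$ can provide it. Server $j$ works on class $j+1$ whenever $g_j>0$. Hence $\mathbb P[g_j>0]\le j\epsilon$.

It remains to bound $\mathbb E(g_j)_+^2$ independently of $\epsilon$. Let $q^\parallel$ be the projection of $q$ onto the cone of nonincreasing vectors, and put $q^\perp=q-q^\parallel$. Then
$$q^\parallel\ge0,\qquad\sum_iq_i^\perp=0,\qquad q_{j+1}^\perp-q_j^\perp\ge g_j .$$
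Subtracting the cumulative positive increments from $q$ gives a nonincreasing vector. Thus $|q^\perp|\le\sqrt n\sum_j(g_j)_+$.

Write $D=\mathbf 1+\sum_{j<n}\zeta_j(e_{j+1}-e_j)-u$. Here $\zeta_j$ is the share of server $j$ offered to class $j+1$, and $u$ is the unused service. We have $\zeta_jg_j=(g_j)_+$. Also $u_i>0$ only if $q_i=0$, in which case $q_i^\perp\le0$. Therefore $\langle q^\perp,D\rangle\ge\sum_j(g_j)_+$.

The gradient $2q^\perp$ of $|q^\perp|^2$ is $2$-Lipschitz, so
$$\mathcal L|q^\perp|^2\le-2\sum_j(g_j)_++2n\le-\frac{2|q^\perp|}{\sqrt n}+2n .$$
Concavity of the square root and Hajek's bound show that $\mathbb E|q^\perp|^2$ is bounded in terms of $n$ alone. Since $(g_j)_+\le2|q^\perp|$, Cauchy–Schwarz gives $\mathbb E(g_j)_+\to0$ as $\epsilon\downarrow0$. Equation (18) now yields $\epsilon Q\to n$. ∎
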